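# MONOTONE OPERATORS NEED NOT INHERIT DENSE GÂTEAUX DIFFERENTIABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct, in ZFC, a compact Hausdorff space $K$ with two properties. Every continuous convex function on an open convex subset of $C(K)$ is Gâteaux differentiable on a dense set. Yet $C(K)$ carries a maximal monotone operator, with full domain and bounded range, that is single valued at no point. Borwein and Wiersma asked whether monotone operators inherit the differentiability properties of the underlying space; for dense Gâteaux differentiability the answer is therefore negative. The operator is a limit of operators built from skew matrices by range restriction. On an open half-space of $C(K)\times\mathbb R$, the same failure is exhibited by an acyclic operator.

**Key words.** monotone operators, Gâteaux differentiability spaces, skew operators, acyclic operators, Brøndsted–Rockafellar theorem

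**AMS subject classifications.** 47H05, 46G05, 46B26

## 1. Introduction

Let $X$ be a real Banach space with dual $X^*$. Following Larman and Phelps [8], we call $X$ a *Gâteaux differentiability space* if each continuous convex function $f$ on an open convex subset of $X$ is Gâteaux differentiable on a dense subset of its domain. Equivalently, each such subdifferential $\partial f$ is single valued on a dense set.

Subdifferentials are special maximal monotone operators, and the standard differentiability theorems have counterparts for the whole class. A monotone operator is generically single valued on the interior of its domain when $X$ is separable [17], is an Asplund space [7], or has a Gâteaux smooth norm [14]; see [4, 13] for background. Moors and Somasundaram [12] found a Gâteaux differentiability space on which convex functions need not be generically differentiable. Their argument, too, concerns minimal upper semicontinuous mappings, and so does not distinguish subdifferentials from other maximal monotone operators.

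Asplund's decomposition [1] separates a monotone operator into a subdifferential and an *acyclic* remainder, which has no nontrivial subdifferential summand. Borwein and Wiersma [2] proposed that this remainder is the source of bad behavior. They ended by asking whether all monotone operators on a space with good differentiability properties share those properties, and whether the acyclic part decides the matter. We prove the following.

**Theorem 1** (failure of inheritance). *There is a compact Hausdorff space $K$ such that $X=C(K)$ has the following properties.*

(i) *$X$ and $X\times\mathbb R$ are Gâteaux differentiability spaces.*

(ii) *There is a maximal monotone operator $T:X\rightrightarrows X^*$ with $\operatorname{dom}T=X$ and $\operatorname{ran}T\subset 3B_{X^*}$ such that $\operatorname{diam}T(x)\ge 1$ for every $x\in X$.*

(iii) *There is an acyclic monotone operator with domain $X\times(0,\infty)$, maximal among monotone operators with that domain, that is nowhere single valued.*

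No additional set-theoretic axiom is used. We know of no earlier space on which convex functions are densely differentiable while an everywhere defined monotone operator is nowhere single valued.

The operator grows out of the acyclic example in [2]. That example can be written as $(N_B-S)^{-1}$, where $S$ is the quarter turn of the plane and $N_B$ is the normal cone mapping of the unit disc. We replace the disc by simplices, and $S$ by skew matrices of the order-comparison kind used by Gossez [5].

In section 2 we give a criterion for dense differentiability, and in section 3 we build a space satisfying it. The operator is defined in section 4 and shown to be everywhere multivalued in section 5. Section 6 contains the acyclic example.

## 2. Dense differentiability

We need an argument that works for subdifferentials but not for all monotone operators. It is supplied by the Brøndsted–Rockafellar theorem [3]: if $f$ is proper, convex, and lower semicontinuous, $\alpha,\beta>0$, and $z^*$ is an $\alpha\beta$-subgradient of $f$ at $z$, then there are $y$ and $y^*\in\partial f(y)$ with $\|y-z\|\le\alpha$ and $\|y^*-z^*\|\le\beta$.

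For continuous convex $f$ and $v\in X$, let $\omega_v(y)$ be the length of the interval $\langle\partial f(y),v\rangle$. Since $\partial f$ is norm-to-weak\* upper semicontinuous, each set $\{\omega_v<\varepsilon\}$ is open. The point of the next lemma is that $\psi$ need not be weak\* lower semicontinuous.

**Lemma 2.** *Let $f:X\to\mathbb R$ be convex and $1$-Lipschitz, and let $\psi:X^*\to\mathbb R$ be sublinear and norm continuous. Suppose that $U$ is open, $x\in U$, $x^*\in\partial f(x)$, and $\psi(x^*)>a$. Then for all $v\in X$ and $\varepsilon>0$ there are $y\in U$ and $y^*\in\partial f(y)$ with $\psi(y^*)>a$ and $\omega_v(y)<\varepsilon$.*

*Proof.* Put $C=\partial f(x)$. Choose $\varphi\in X^{**}$ with $\varphi\le\psi$ and $\varphi(x^*)=\psi(x^*)$. Write $\varphi_t=\varphi+tv$ and $h(t)=\sup_C\varphi_t$. The function $h$ is convex and $h(0)>a$, so we may fix a point $t$ of differentiability with $h(t)-|t|\|v\|>a$.

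Let $I$ be the open interval of length $\varepsilon$ centered at $h'(t)$. If $k\in C$ and $\varphi_t(k)>h(t)-\delta$, then $s\langle k,v\rangle\le h(t+s)-h(t)+\delta$ for all real $s$. Hence there are $\delta>0$ and $a'>a$ such that
$$k\in C,\ \ \varphi_t(k)>h(t)-\delta\quad\Longrightarrow\quad \langle k,v\rangle\in I,\ \ \varphi(k)\ge a'.$$

Let $D$ be the convex hull of $\{k\in C\mid\langle k,v\rangle\notin I\}$. If $D$ is empty, take $(y,y^*)=(x,x^*)$. Otherwise $D$ is weak\* compact, being the convex hull of at most two weak\* compact convex sets, and $\varphi_t\le h(t)-\delta$ on $D$.

Fix $0<\theta<1/16$ with $2\|\varphi\|\sqrt\theta<a'-a$, and take $z^*\in C$ with $\varphi_t(z^*)>h(t)-\theta\delta/2$. Then $\varphi_t>h(t)$ on $z^*+\theta(z^*-D)$, so this weak\* compact convex set misses $C$. Separation gives $u\in X$ with
$$\theta\min_{k\in D}\langle z^*-k,u\rangle>\max_{k\in C}\langle k-z^*,u\rangle\ge0 .$$
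After scaling $u$, we have
$$\max_{k\in D}\langle k-z^*,u\rangle=-1,\qquad \max_{k\in C}\langle k-z^*,u\rangle<\theta. \tag{2.1}$$

For small $\tau>0$ it follows that $f(x+\tau u)-f(x)-\tau\langle z^*,u\rangle<\theta\tau$. Thus $z^*$ is a $\theta\tau$-subgradient at $x+\tau u$, and there are $y_\tau$ and $y_\tau^*\in\partial f(y_\tau)$ with
$$\|y_\tau-x-\tau u\|\le\tau\sqrt\theta,\qquad\|y_\tau^*-z^*\|\le2\sqrt\theta. \tag{2.2}$$
In particular, $y_\tau\to x$ and $\psi(y^*_\tau)\ge\varphi(y_\tau^*)>a$.

For any $k\in\partial f(y_\tau)$, monotonicity gives $\langle k-z^*,y_\tau-x\rangle\ge0$, and so $\langle k-z^*,u\rangle\ge-2\sqrt\theta>-1/2$. By (2.1), the weak\* open set
$$\{k\mid \langle k,v\rangle\in I\ \text{ or }\ \langle k-z^*,u\rangle<-1/2\}$$
contains $C$, and hence contains $\partial f(y_\tau)$ for small $\tau$. For such $\tau$ we conclude that $\langle\partial f(y_\tau),v\rangle\subset I$. $\square$

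We identify $C(K)^*$ with the space of signed Radon measures on $K$. The successive small perturbations in the next proof are in the spirit of [14]. Keeping track of the atoms of measures on a split compact space is central to [12]; here the members of $\mathcal Z$ play the part of atoms.

**Theorem 3** (dense differentiability). *Let $K$ be a compact Hausdorff space. Let $\mathcal Z$ be a disjoint family of metrizable closed $G_\delta$ subsets of $K$, and let each of $\mathcal C_0,\mathcal C_1,\dots$ be a disjoint family of clopen subsets. Suppose that zero is the only measure $\mu$ satisfying*
$$\mu|_Z=0\ \ (Z\in\mathcal Z),\qquad \mu(C)=0\ \ \Big(C\in\bigcup\nolimits_j\mathcal C_j\Big).$$
*Then $C(K)$ is a Gâteaux differentiability space.*

*Proof.* By local extension and scaling, it suffices to find a point of differentiability of a $1$-Lipschitz convex function $f:C(K)\to\mathbb R$ in a given open ball $U_1$. Consider the following countably many families of *tests* $q:C(K)^*\to\mathbb R$:

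(a) $q(\nu)=\langle\nu,g\rangle$, where $g\in C(K)$ and $\|g\|\le1$;

(b$_j$) $q(\nu)=\sum_{C\in E}|\nu(C)|$, where $E\subset\mathcal C_j$ is finite;

(c) $q(\nu)=\sum_{Z\in E}|\nu|(Z)$, where $E\subset\mathcal Z$ is finite.

Each test is sublinear with $|q(\nu)|\le\|\nu\|$, and each family contains the zero test.

Attach to $q$ a countable set $D(q)\subset C(K)$ whose integrals determine, respectively, $\langle\nu,g\rangle$, the numbers $\nu(C)$ for $C\in E$, or the restrictions $\nu|_Z$ for $Z\in E$. In case (c) we use products $g_ih_l$, where the $g_i|_Z$ are dense in $C(Z)$ and $h_l\to1_Z$ boundedly and pointwise.

List the families as $\mathcal Q_1,\mathcal Q_2,\dots$, each infinitely often. Put $c_n=1/n!$ and $\psi_0=0$. Given $U_n$ and $\psi_{n-1}$, let
$$M_n=\sup\{\psi_{n-1}(\nu)+c_nq(\nu)\mid \nu\in\partial f(U_n),\ q\in\mathcal Q_n\}.$$
Choose $q_n\in\mathcal Q_n$ so that $\psi_n:=\psi_{n-1}+c_nq_n$ exceeds $M_n-c_{n+1}$ somewhere on $\partial f(U_n)$. Finitely many applications of Lemma 2 give an open ball $U_{n+1}$ and a measure $\nu_n\in\partial f(U_{n+1})$ such that

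- $U_{n+1}$ has radius less than $1/n$ and closure contained in $U_n$;
- $\psi_n(\nu_n)>M_n-c_{n+1}$;
- $\omega_v<1/n$ on $U_{n+1}$ for the first $n$ members $v$ of each of $D(q_1),\dots,D(q_n)$.

Let $x$ be the common point of the balls. All members of $\partial f(x)$ agree on $\bigcup_nD(q_n)$.

We have $M_{n+1}\ge\psi_n(\nu_n)>M_n-c_{n+1}$ and $\sum_{i>n}c_i\le c_n/n$. Therefore
$$\psi_n(\nu_m)\ge M_n-2c_n/n\qquad(m\ge n). \tag{2.3}$$
Also, by the definition of $M_n$,
$$\nu\in\partial f(U_n),\ \ \psi_n(\nu)\ge M_n-2c_n/n\quad\Longrightarrow\quad q_n(\nu)\ge\sup_{q\in\mathcal Q_n}q(\nu)-2/n. \tag{2.4}$$

Take limits in $m$ along a free ultrafilter, and let $\mu\in\partial f(x)$ be the weak\* limit of $\nu_m$. When $\mathcal Q_n$ is the family (a), (2.3) and (2.4) give
$$\|\mu\|\ge q_n(\mu)\ge\lim_m\|\nu_m\|-2/n.$$
Hence $\|\mu\|=\lim_m\|\nu_m\|$. Variation on an open set is weak\* lower semicontinuous, so for closed $Z$,
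$$|\mu|(Z)=\|\mu\|-|\mu|(K\setminus Z)\ge\lim_m|\nu_m|(Z).$$
Thus $q(\mu)\ge\lim_mq(\nu_m)$ for every test, and (2.3) yields $\psi_n(\mu)\ge M_n-2c_n/n$.

Each $\psi_n$ is constant on $\partial f(x)$. So (2.4) applies to every $\nu\in\partial f(x)$ and every $n$. If $C\in\mathcal C_j$ occurs in none of the chosen tests, we get $|\nu(C)|\le2/n$ for infinitely many $n$, so $\nu(C)=0$. Likewise $\nu|_Z=0$ if $Z\in\mathcal Z$ occurs in no chosen test of type (c). For the remaining $C$ and $Z$, the data $\nu(C)$ and $\nu|_Z$ are determined by the sets $D(q_n)$. By hypothesis, $\partial f(x)$ is a singleton. $\square$

The argument extends somewhat beyond subdifferentials, although Theorem 1 does not need this. A maximal monotone operator $M$ is of *type* (D) if each pair in $X^{**}\times X^*$ monotonically related to $\operatorname{gr}M$ is the weak\*$\times$norm limit of a bounded net in $\operatorname{gr}M$. We use two known facts about such operators [9, 10, 11, 16]:

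- if the interior of a closed ball $B$ meets $\operatorname{dom}M$, then $M+N_B$ is maximal monotone of type (D);
- if $\alpha,\beta>0$ and $\inf_{(w,w^*)\in\operatorname{gr}M}\langle z^*-w^*,z-w\rangle>-\alpha\beta$, then some $(y,y^*)\in\operatorname{gr}M$ has $\|y-z\|\le\alpha$ and $\|y^*-z^*\|\le\beta$.

**Proposition 4.** *For $K$ as in Theorem 3, every maximal monotone operator $M$ of type* (D) *on $C(K)$ is single valued on a dense subset of $\operatorname{int}\operatorname{dom}M$.*

*Proof.* On $\operatorname{int}\operatorname{dom}M$, the operator is locally bounded and norm-to-weak\* upper semicontinuous, with weak\* compact convex values [13]. Work in a ball on which, after scaling, $M$ is bounded by $1$. The two preceding proofs then apply with $M$ in place of $\partial f$, once (2.2) is justified.

By (2.1), there is a closed ball $B$ centered at $x$ such that $\langle k-z^*,u\rangle<\theta$ for $k\in M(B)$. If $x+\tau u\in B$, then
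$$\langle z^*-w^*,x+\tau u-w\rangle\ge-\theta\tau\qquad\text{for all }(w,w^*)\in\operatorname{gr}(M+N_B).$$
The quoted facts give a pair in $\operatorname{gr}(M+N_B)$ satisfying (2.2). For small $\tau$ its first coordinate is interior to $B$, so the pair lies in $\operatorname{gr}M$. $\square$

## 3. The space

We adjoin an almost disjoint family of sets to the cylinders of a tree, a device reminiscent of the Johnson–Lindenstrauss space [6].

Let $\Gamma$ be a set of *letters* of cardinality $\mathfrak c$, and let $W$ be the set of finite words with no repeated letter. We write $|s|$ for the length of $s$, $s_i$ for its $i$th letter, $s|n$ for its prefix of length $n$, and $p\gamma$ for the word $p$ followed by $\gamma$. Let $\chi_p\in\ell_\infty(W)$ be the indicator of the words having $p$ as a prefix. The span $Y_0$ of the $\chi_p$ is a unital algebra.

A *pattern* is a set $\Phi\subset\mathbb N\times\Gamma$ in which each position $n\ge 1$ is paired with finitely many letters, and each letter with finitely many positions. Patterns are countable, and there are $\mathfrak c$ of them. We assign a pattern $\Phi_\gamma$ to each letter so that

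- $\gamma$ does not occur in $\Phi_\gamma$;
- every pattern equals $\Phi_\gamma$ for uncountably many $\gamma$.

To do so, partition $\Gamma$ into uncountable sets $\Gamma_\Phi$. For $\gamma\in\Gamma_\Phi$, put $\Phi_\gamma=\emptyset$ if $\gamma$ occurs in $\Phi$, and $\Phi_\gamma=\Phi$ otherwise.

Let $W_\gamma$ be the tree of words $p$ with $(i,p_i)\in\Phi_\gamma$ for all $i\le|p|$. It has finitely many words of each length. The *depth* $d_\gamma(s)$ is the length of the longest prefix of $s$ in $W_\gamma$. The words $p\gamma$ with $p\in W_\gamma$ are pairwise incomparable, so the pointwise sums
$$e_{\gamma,n}:=\sum_{p\in W_\gamma,\ |p|\ge n}\chi_{p\gamma},\qquad e_\gamma:=e_{\gamma,0},$$
are indicator functions. Thus $e_{\gamma,n}(s)=1$ means that $s$ leaves $W_\gamma$ through the letter $\gamma$ at depth at least $n$. We have
$$e_\gamma-e_{\gamma,n}\in Y_0,\qquad\quad e_{\beta,n}\,e_{\gamma,n}=0\quad\text{for }\beta\ne\gamma\text{ and large }n. \tag{3.1}$$
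Indeed, if both factors equal $1$ at some word, then one of $\beta,\gamma$ occurs in the pattern of the other at a position greater than $n$.

By (3.1), the functions
$$x_0=g+\sum_{\gamma\in G_0}g_\gamma e_\gamma\qquad(G_0\subset\Gamma\text{ finite},\ \ g,g_\gamma\in Y_0) \tag{3.2}$$
form a unital algebra. Let $X$ be its closure in $\ell_\infty(W)$. Then $X=C(K)$ for a compact Hausdorff space $K$.

**Proposition 5.** *$X$ and $X\times\mathbb R$ are Gâteaux differentiability spaces.*

*Proof.* Let $[p]\subset K$ be the clopen set with indicator $\chi_p$, and put $\mathcal C_j=\{[p]\mid |p|=j\}$. Let $\mathcal Z$ consist of the closed $G_\delta$ sets
$$Z_\gamma=\bigcap_n\{e_{\gamma,n}=1\}\subset K.$$
They are disjoint by (3.1). On $Z_\gamma$ we have $e_\gamma=1$, every other $e_\beta$ agrees with a member of $Y_0$, and $\chi_p=0$ unless $p$ belongs to the countable set $W_\gamma$. So $C(Z_\gamma)$ is separable, and $Z_\gamma$ is metrizable.

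Suppose that $\mu$ annihilates $Y_0$ and that $\mu|_{Z_\gamma}=0$ for all $\gamma$. Then
$$\langle\mu,\chi_pe_\gamma\rangle=\langle\mu,\chi_pe_{\gamma,n}\rangle\longrightarrow\mu([p]\cap Z_\gamma)=0,$$
so $\mu=0$. Thus Theorem 3 applies to $K$. It also applies after an isolated point is added to $K$ and the corresponding singleton to $\mathcal Z$, which deals with $X\times\mathbb R$. $\square$

For an infinite branch $a$ of $W_\gamma$, define the *jump functional*
$$\langle\eta_{\gamma,a},x\rangle=\lim_n\big[x((a|n)\gamma)-x(a|n)\big].$$
For $x_0$ as in (3.2), the sequence is eventually constant and equal to $g_\gamma(a|n)$, where $g_\gamma=0$ if $\gamma\notin G_0$. Hence the limit exists on $X$, and $\|\eta_{\gamma,a}\|\le2$.

Let $H_\gamma$ be the set of all $\pm\eta_{\gamma,a}$. Its members annihilate $e_\beta$ for $\beta\neq\gamma$. Put
$$J_\gamma(x)=\sup_{\eta\in H_\gamma}\langle\eta,x\rangle,\qquad\Lambda(x)=\{\gamma\mid J_\gamma(x)>0\},$$
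with $J_\gamma=0$ if $H_\gamma$ is empty.

**Fact 1.** *Let $x\in X$ and $\varepsilon>0$.*

(1) *The set $\{\gamma\mid J_\gamma(x)\ge\varepsilon\}$ is finite. In particular, $\Lambda(x)$ is countable.*

(2) *For all but countably many $\gamma$, we have $x(p\gamma)=x(p)$ whenever $p\gamma\in W$.*

(3) *For each $\gamma$, the quantity $|x(s)-x((s|n)\gamma)|$ tends to zero as $n\to\infty$, uniformly over the words $s$ with $e_{\gamma,n}(s)=1$.*

(4) *There is a finite set $G\subset\Lambda(x)$ such that, for every large $n$, some $h\in Y_0$ satisfies $|x(s)-h(s)|\le3\varepsilon$ whenever $e_{\gamma,n}(s)=0$ for all $\gamma\in G$.*

*Proof.* For $x_0$ as in (3.2), only finitely many letters have a nonzero jump or violate the identity in (2). Approximation gives (1) and (2).

For large $n$ we may write
$$x_0=h_n+\sum_{\beta\in G_0}g_\beta e_{\beta,n},$$
where $h_n\in Y_0$ and the $g_\beta$ depend only on the prefix of length at most $n$, and the $e_{\beta,n}$ have disjoint supports. If $e_{\gamma,n}(s)=1$, then also $e_{\gamma,n}((s|n)\gamma)=1$. By (3.1), $x_0(s)=x_0((s|n)\gamma)$ for all such $s$ once $n$ is large. This gives (3).

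For (4), choose $x_0$ with $\|x-x_0\|\le\varepsilon$, and put $G=G_0\cap\Lambda(x)$. If $\gamma\in G_0\setminus G$, then $J_\gamma(x_0)\le2\varepsilon$. Suppose $g_\gamma$ depends only on the first $n_0$ letters. By König's lemma, every sufficiently long word of $W_\gamma$ shares its first $n_0$ letters with an infinite branch. Hence $|g_\gamma e_{\gamma,n}|\le2\varepsilon$ for large $n$, and $h=h_n$ will do. $\square$

## 4. Skew operators with restricted range

The value of our operator at $x$ will come from an equilibrium of a symmetric zero-sum game. Each player picks a word at which $x$ is large. Where $x$ has a jump along $W_\gamma$, it also pays to buy a ticket to a contest that is won by leaving $W_\gamma$ earlier than the opponent. These contests keep the players' words from accumulating on $Z_\gamma$, which is where the proof of Theorem 3 would hold them.

A *ticket* is a tuple $(k,m,\gamma,\eta)$ with integers $k,m\ge1$, a letter $\gamma$, and $\eta\in H_\gamma$. It has *class* $(k,m)$ and *weight* $w_{km}=2^{-k-m}/k$. A *hand* is a finite set of tickets that contains at most $k$ tickets of each class $(k,m)$, no two tickets of the same class having the same letter. The total weight of a hand is at most $1$.

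A *strategy* is a pair $\sigma=(s,E)$ consisting of a word and a hand. For strategies $\sigma=(s,E)$ and $\sigma'=(s',E')$, put
$$\ell(\sigma)=\delta_s+\sum_{(k,m,\gamma,\eta)\in E}w_{km}\,\eta\ \in\ 3B_{X^*},$$
$$r(\sigma,\sigma')=\sum_{(k,m,\gamma,\eta)\in E}\frac{w_{km}}m\Big(\mathbf 1\big[d_\gamma(s)<d_\gamma(s')\big]-2\Big),$$
$$S(\sigma,\sigma')=r(\sigma,\sigma')-r(\sigma',\sigma),$$
where $\delta_s$ is evaluation at $s$. Extend $\ell$ linearly, and the skew form $S$ bilinearly, to finitely supported measures on strategies. The next observation is read off from these formulas.

**Fact 2.** *Replace $s$ by $\tilde s$ in $S((s,E),(s',E'))$. The term belonging to a ticket $(k,m,\gamma,\eta)$ of either hand decreases by at most $w_{km}/m$. It does not decrease at all if $d_\gamma(\tilde s)\le d_\gamma(s)$.*

A *board* $F$ is a finite set of letters together with a finite set of tickets. Only finitely many strategies have their word spelled with these letters and their hand drawn from these tickets. Let $\Delta_F$ be the simplex of probability measures on those strategies.

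For $x\in X$, the matrix $\langle\ell(\sigma)-\ell(\sigma'),x\rangle+S(\sigma,\sigma')$ is skew. By von Neumann's minimax theorem, we may choose $\lambda_x^F\in\Delta_F$ such that
$$\langle\ell(\lambda),x\rangle+S(\lambda,\lambda_x^F)\le\langle\ell(\lambda_x^F),x\rangle\qquad\text{for all }\lambda\in\Delta_F. \tag{4.1}$$
In other words, $\lambda_x^F\in(N_{\Delta_F}-S)^{-1}(\hat x)$, where $\hat x(\sigma)=\langle\ell(\sigma),x\rangle$. Since equality holds in (4.1) at $\lambda=\lambda_x^F$, every strategy in the support of $\lambda_x^F$ maximizes the *payoff*
$$\sigma\mapsto\langle\ell(\sigma),x\rangle+S(\sigma,\lambda_x^F)$$
among the strategies on $F$.

Order the boards by inclusion, and fix an ultrafilter containing every set $\{F\mid F\supset F_0\}$. All limits in $F$ are taken along this ultrafilter. Define
$$T_0(x)=\text{weak*-}\lim_F\ell(\lambda_x^F),$$
$$T(x)=\{x^*\in X^*\mid\langle x^*-T_0(y),x-y\rangle\ge0\text{ for all }y\in X\}.$$

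**Proposition 6.** *$T$ is maximal monotone, and $T_0(x)\in T(x)\subset3B_{X^*}$ for every $x$. Every weak\* cluster point of $T_0(y)$ as $y\to x$ belongs to $T(x)$.*

*Proof.* Use (4.1) at $x$ with $\lambda=\lambda_y^F$, and at $y$ with $\lambda=\lambda_x^F$. On adding, the skew terms cancel, and passing to the limit shows that $T_0$ is monotone. So $T_0(x)\in T(x)$.

If $x^*\in T(x)$, $y^*\in T(y)$, and $z=(x+y)/2$, then
$$\langle x^*,x-y\rangle\ge\langle T_0(z),x-y\rangle\ge\langle y^*,x-y\rangle.$$
Thus $T$ is monotone. It contains every monotone extension of $T_0$, so it is maximal.

Next, $\langle x^*,v\rangle\le\langle T_0(x+v),v\rangle\le3\|v\|$ for all $v$, which gives the bound. The last assertion follows by passing to the limit in the monotonicity inequality for the bounded mapping $T_0$. $\square$

## 5. The operator is nowhere single valued

We first determine which tickets are held at equilibrium.

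**Lemma 7.** *Let $x\in X$.*

(1) *If a strategy in the support of $\lambda_x^F$ holds the ticket $(k,m,\gamma,\eta)$, then $J_\gamma(x)\ge1/m$.*

(2) *For each $\gamma\in\Lambda(x)$ there is a class $(k,m)$ such that, on all sufficiently large boards, every strategy in the support of $\lambda_x^F$ holds a ticket with that class and the letter $\gamma$.*

*Proof.* The quantity $r(\sigma',\sigma)$ does not depend on the hand of $\sigma$. So holding $(k,m,\gamma,\eta)$ adds to the payoff the amount
$$w_{km}\Big(\langle\eta,x\rangle+\frac{b-2}m\Big)\qquad\text{for some }b\in[0,1].$$
A ticket can always be discarded, and (1) follows.

For (2), choose $\eta\in H_\gamma$ and $m$ with $\langle\eta,x\rangle>2/m$. Let $k$ be the number of letters $\beta$ with $J_\beta(x)\ge1/m$, and let $F$ contain the ticket $(k,m,\gamma,\eta)$. Suppose a strategy in the support has no ticket with class $(k,m)$ and letter $\gamma$. By (1), it has at most $k-1$ tickets of that class. It can therefore add $(k,m,\gamma,\eta)$ and strictly increase its payoff, a contradiction. $\square$

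In what follows, $\lambda\{\cdots\}$ denotes the probability that the word $s$ of a $\lambda$-distributed strategy satisfies the stated condition.

**Lemma 8** (no mass at infinite depth). *If $\gamma\in\Lambda(x)$, then*
$$\lim_{n\to\infty}\ \lim_F\ \lambda_x^F\{e_{\gamma,n}(s)=1\}=0.$$

*Proof.* Take $(k,m)$ and $F$ as in Lemma 7(2), and put $\pi_n=\lambda_x^F\{e_{\gamma,n+1}(s)=1\}$. Suppose $\pi_n>0$. Among the strategies in the support with $e_{\gamma,n+1}(s)=1$, choose $(s,E)$ with $d_\gamma(s)$ largest. Replace its word by $\tilde s=(s|n)\gamma$. This uses only letters of $s$, so the new strategy is on the board.

We estimate the change in payoff. By Fact 1(3), $x(\tilde s)\ge x(s)-\varepsilon_n$, where $\varepsilon_n\to0$ independently of $F$.

The ticket of class $(k,m)$ and letter $\gamma$ in $E$ previously won against none of the opponents counted by $\pi_n$. It now wins against all of them, since $d_\gamma(\tilde s)=n$. It therefore gains at least $w_{km}\pi_n/m$.

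Consider any other ticket $(k',m',\beta,\eta')$, in $E$ or in the hand of an opponent from the support. If $(n+1,\gamma)\notin\Phi_\beta$, then $d_\beta(\tilde s)=d_\beta(s|n)\le d_\beta(s)$, and the ticket causes no loss.

Fix an integer $N\ge1$. By Lemma 7(1), the letters of tickets with $m'\le N$ lie in the finite set $\{\beta\mid J_\beta(x)\ge1/N\}$. The letter $\gamma$ occurs at only finitely many positions in their patterns. So for large $n$, independently of $F$, only tickets with $m'>N$ can cause a loss. By Fact 2, their total loss is at most $2/N$.

The payoff cannot increase. Hence, for all large $n$,
$$\frac{w_{km}}m\,\pi_n\le\varepsilon_n+\frac2N .$$
Take the limit in $F$, then let $n\to\infty$, and finally let $N\to\infty$. $\square$

Lemma 8 allows us to shorten the players' words at almost no cost. We can then send nearly all of them out of a suitable tree $W_\gamma$ through a letter $\gamma$ on which $x$ does not depend.

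**Theorem 9** (a jump at every point). *For every $x\in X$ and $\delta>0$ there is a letter $\gamma$ such that, for all $\tau>0$,*
$$\langle T_0(x+\tau e_\gamma),e_\gamma\rangle\ge1-\delta,\qquad\langle T_0(x-\tau e_\gamma),e_\gamma\rangle\le0 .$$
*Consequently, $\operatorname{diam}T(x)\ge1$.*

*Proof.* We begin by choosing $\gamma$. Put
$$b(n,\xi)=\lim_F\lambda_x^F\{|s|\ge n,\ s_n=\xi\}.$$
Then $\sum_\xi b(n,\xi)\le1$ for each $n$. Since words have no repeated letters, also $\sum_nb(n,\xi)\le1$ for each $\xi$.

List as $\xi_1,\xi_2,\dots$ the at most countably many letters for which some $b(n,\xi)$ is positive. Choose finite sets $L_n$ of these letters, and integers $N_j$, such that
$$\sum_{\xi\notin L_n}b(n,\xi)\le\delta2^{-n-1},\qquad\sum_{n>N_j}b(n,\xi_j)\le\delta2^{-j-1}.$$
Then $\Phi=\{(n,\xi_j)\mid\xi_j\in L_n,\ n\le N_j\}$ is a pattern, and
$$\sum_{(n,\xi)\notin\Phi}b(n,\xi)\le\delta. \tag{5.1}$$

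Uncountably many letters $\gamma$ have $\Phi_\gamma=\Phi$. We may therefore fix one such that

- $\gamma\notin\Lambda(x)$, and $\gamma$ occurs in no $\Phi_\beta$ with $\beta\in\Lambda(x)$;
- $x(p\gamma)=x(p)$ whenever $p\gamma\in W$;
- $b(n,\gamma)=0$ for all $n$.

Fix $\tau\ne0$, of either sign, and put $y=x+\tau e_\gamma$. Then $\Lambda(y)\subset\Lambda(x)\cup\{\gamma\}$.

Next we modify the equilibrium at $x$. Let $\varepsilon>0$, and take $G$, $n$, and $h$ from Fact 1(4). By Lemma 8, we may take $n$ so large that
$$\lim_F\lambda_x^F\{e_{\beta,n}(s)=1\text{ for some }\beta\in G\}\le\varepsilon. \tag{5.2}$$
Choose a nonempty finite set $R$ of words, closed under taking prefixes, with $h\in\operatorname{span}\{\chi_p\mid p\in R\}$. Let $\rho(s)$ be the longest prefix of $s$ in $R$, so that $h(\rho(s))=h(s)$. Define
$$\tilde s=\begin{cases}\rho(s)\gamma&\text{if }\tau>0\text{ and }\rho(s)\in W_\gamma,\\ \rho(s)&\text{otherwise.}\end{cases}$$
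For boards containing the letter $\gamma$, let $\tilde\lambda^F\in\Delta_F$ be the image of $\lambda_x^F$ under $(s,E)\mapsto(\tilde s,E)$.

We always have $x(\tilde s)=x(\rho(s))$. If $e_{\beta,n}(s)=0$ for all $\beta\in G$, the same is true of the prefix $\rho(s)$, and so $|x(\tilde s)-x(s)|\le6\varepsilon$. By (5.2),
$$\lim_F\langle\ell(\tilde\lambda^F)-\ell(\lambda_x^F),x\rangle\ge-(6+2\|x\|)\varepsilon. \tag{5.3}$$

By Lemma 7(1), each ticket held under $\lambda_x^F$ or $\lambda_y^F$ has a letter $\beta\in\Lambda(x)\cup\{\gamma\}$. For such $\beta$, the letter $\gamma$ does not occur in $\Phi_\beta$, so $d_\beta(\tilde s)=d_\beta(\rho(s))\le d_\beta(s)$. Fact 2 gives
$$S(\tilde\lambda^F,\lambda_y^F)\ge S(\lambda_x^F,\lambda_y^F)=-S(\lambda_y^F,\lambda_x^F).$$
Now use (4.1) at $y$ with $\lambda=\tilde\lambda^F$, and at $x$ with $\lambda=\lambda_y^F$. Adding, we obtain
$$\tau\langle\ell(\lambda_y^F),e_\gamma\rangle\ge\tau\langle\ell(\tilde\lambda^F),e_\gamma\rangle+\langle\ell(\tilde\lambda^F)-\ell(\lambda_x^F),x\rangle. \tag{5.4}$$

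No ticket held under $\tilde\lambda^F$ has the letter $\gamma$. Hence
$$\langle\ell(\tilde\lambda^F),e_\gamma\rangle=\lambda_x^F\{e_\gamma(\tilde s)=1\}. \tag{5.5}$$

Suppose $\tau>0$. If $e_\gamma(\tilde s)=0$, then $\rho(s)\notin W_\gamma$. So $s_i=\xi$ for one of the finitely many pairs $(i,\xi)\notin\Phi$ that occur in words of $R$. By (5.1), the limit of (5.5) is at least $1-\delta$.

Suppose $\tau<0$. If $e_\gamma(\tilde s)=1$, then $s_i=\gamma$ for some $i\le\max_{p\in R}|p|$. Since $b(i,\gamma)=0$ for all $i$, the limit of (5.5) is zero.

In each case, pass to the limit in (5.4), use (5.3), and let $\varepsilon\to0$. This proves both inequalities.

Finally, let $\tau\downarrow0$. By Proposition 6, $T(x)$ contains two functionals whose values at $e_\gamma$ differ by at least $1-\delta$. Since $\|e_\gamma\|=1$ and $\delta$ is arbitrary, $\operatorname{diam}T(x)\ge1$. $\square$

Parts (i) and (ii) of Theorem 1 are now proved. They show that no subdifferential summand can absorb the multivaluedness of $T$.

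**Corollary 10.** *If $T=\partial f+R$ on $X$, with $f$ proper, convex, and lower semicontinuous, then $\operatorname{diam}R(x)\ge1$ on a dense set. Moreover, $T$ is not of type* (D).

*Proof.* The function $f$ is finite everywhere, and hence continuous. At its points of Gâteaux differentiability, $R(x)$ is a translate of $T(x)$. The second assertion follows from Proposition 4. $\square$

## 6. An acyclic example

As in [2], a monotone operator $A$ with open convex domain $H$ is *acyclic* if every representation $A=\partial f+R$ on $H$, with $f$ proper, convex, and lower semicontinuous and $R$ monotone, has $f$ affine on $H$. We obtain one from $T$ by homogenization. The formula is the analogue, for monotone operators, of the coning of infinitesimal motions in rigidity theory.

**Proposition 11.** *Let $X$ be any Banach space, and let $T:X\rightrightarrows X^*$ be maximal monotone with full domain and bounded range. On $H=X\times(0,\infty)$ define*
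$$A(\tau u,\tau)=\{\tau(u^*,-\langle u^*,u\rangle)\mid u^*\in T(u)\}.$$
*Then $A$ is monotone and acyclic, and it has no proper monotone extension with domain $H$.*

*Proof.* Let $\xi=(\tau u,\tau)$ and $\zeta=(\rho v,\rho)$. Let $\xi^*\in A(\xi)$ and $\zeta^*\in A(\zeta)$ correspond to $u^*\in T(u)$ and $v^*\in T(v)$. Direct computation gives $\langle\xi^*,\xi\rangle=0$ and
$$\langle\xi^*-\zeta^*,\xi-\zeta\rangle=\tau\rho\,\langle u^*-v^*,u-v\rangle\ge0. \tag{6.1}$$

Suppose $(\xi,(x^*,c))$ is monotonically related to $\operatorname{gr}A$. Comparison with $\xi/2$ and $2\xi$ shows that $c=-\langle x^*,u\rangle$. The computation in (6.1) then shows that $(u,x^*/\tau)$ is monotonically related to $\operatorname{gr}T$. Hence $(x^*,c)\in A(\xi)$.

Now let $A=\partial f+R$ on $H$, with $R$ monotone. Choose selections $f'$ of $\partial f$ and $R_0$ of $R$, and put $a=f'+R_0$, a selection of $A$. Then
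$$0\le\langle f'(\xi)-f'(\zeta),\xi-\zeta\rangle\le\langle a(\xi)-a(\zeta),\xi-\zeta\rangle. \tag{6.2}$$
By (6.1), the right-hand side vanishes when $\xi$ and $\zeta$ lie on the same ray from the origin. So $f$ is affine on each such ray.

For arbitrary $\xi,\zeta\in H$, the function
$$g(t)=f(t\xi)+f(t\zeta)-2f\big(t(\xi+\zeta)/2\big)$$
is therefore affine in $t>0$. The subgradient inequality, (6.1), and (6.2) give
$$0\le g(t)\le\tfrac12\langle f'(t\xi)-f'(t\zeta),t\xi-t\zeta\rangle=O(t^2)\qquad(t\downarrow0).$$
Thus $g\equiv0$, and the convex function $f$ is affine on $H$. $\square$

For the operator $T$ of section 4, every value of $A$ contains more than one point. This proves part (iii) and completes the proof of Theorem 1.

Proposition 11 also supplies, in every dimension at least two, acyclic operators whose domain is not the whole space. This was the fourth of the numbered questions in [2]. For the third, on sums of acyclic operators, see [15].

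## 7. Conclusion

Dense single-valuedness of all subdifferentials on a Banach space does not force an everywhere defined, bounded maximal monotone operator to be single valued even once. On the space constructed here, the Brøndsted–Rockafellar property lets us keep the mass of a subgradient on countably many metrizable sets. Suitable skew terms drive mass away from those same sets. This supports the view taken in [2] that skew and acyclic operators carry behavior that convex functions cannot detect.

Our theorem concerns dense differentiability, and we make no claim that convex functions on $C(K)$ are generically differentiable. The construction leaves three questions. (1) Is there, in ZFC, an example of density $\aleph_1$? (2) Can the acyclic example have full domain and bounded range? (3) Can the example be the saddle operator of a continuous convex–concave function on a product that is a Gâteaux differentiability space?

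## REFERENCES

[1] E. Asplund, *A monotone convergence theorem for sequences of nonlinear mappings*, Proc. Sympos. Pure Math., 18 (1970), pp. 1–9.

[2] J. Borwein and H. Wiersma, *Asplund decomposition of monotone operators*, SIAM J. Optim., 18 (2007), pp. 946–960.

[3] A. Brøndsted and R. T. Rockafellar, *On the subdifferentiability of convex functions*, Proc. Amer. Math. Soc., 16 (1965), pp. 605–611.

[4] M. Fabian, *Gâteaux Differentiability of Convex Functions and Topology: Weak Asplund Spaces*, John Wiley and Sons, New York, 1997.

[5] J.-P. Gossez, *On the range of a coercive maximal monotone operator in a nonreflexive Banach space*, Proc. Amer. Math. Soc., 35 (1972), pp. 88–92.

[6] W. B. Johnson and J. Lindenstrauss, *Some remarks on weakly compactly generated Banach spaces*, Israel J. Math., 17 (1974), pp. 219–230.

[7] P. S. Kenderov, *Monotone operators in Asplund spaces*, C. R. Acad. Bulgare Sci., 30 (1977), pp. 963–964.

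[8] D. G. Larman and R. R. Phelps, *Gâteaux differentiability of convex functions on Banach spaces*, J. London Math. Soc. (2), 20 (1979), pp. 115–127.

[9] M. Marques Alves and B. F. Svaiter, *Brøndsted–Rockafellar property and maximality of monotone operators representable by convex functions in non-reflexive Banach spaces*, J. Convex Anal., 15 (2008), pp. 693–706.

[10] M. Marques Alves and B. F. Svaiter, *A new old class of maximal monotone operators*, J. Convex Anal., 16 (2009), pp. 881–890.

[11] M. Marques Alves and B. F. Svaiter, *On Gossez type (D) maximal monotone operators*, J. Convex Anal., 17 (2010), pp. 1077–1088.

[12] W. B. Moors and S. Somasundaram, *A Gâteaux differentiability space that is not weak Asplund*, Proc. Amer. Math. Soc., 134 (2006), pp. 2745–2754.

[13] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer-Verlag, Berlin, 1993.

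[14] D. Preiss, R. R. Phelps, and I. Namioka, *Smooth Banach spaces, weak Asplund spaces and monotone or usco mappings*, Israel J. Math., 72 (1990), pp. 257–279.

[15] H. Shugart, *Acyclic monotone operators are not closed under addition*, preprint, arXiv:2604.22570, 2026.

[16] M. D. Voisei and C. Zălinescu, *Strongly-representable monotone operators*, J. Convex Anal., 16 (2009), pp. 1011–1033.

[17] E. H. Zarantonello, *Dense single-valuedness of monotone operators*, Israel J. Math., 15 (1973), pp. 158–166.
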